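# Optimal Regret for Online Control with Strongly Convex Costs under Unbounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the noise governs the regret of controlling a linear system with unknown strongly convex costs. Consider any i.i.d. zero-mean noise with nonsingular covariance and a moment of order above two. We show that the optimal regret against adaptive costs has the order of the random sum $\sum_{t<T}|w_t|^4/\sum_{s\le t}|w_s|^2$. One polynomial-time algorithm attains it without knowing the noise law. Hence $O(\log T)$ regret is possible if and only if the fourth moment is finite. For sub-Gaussian noise the regret is $O(\log(T/\delta))$ with probability $1-\delta$. If the system is also unknown, $8/3$ moments suffice for $O(\sqrt T)$ regret.

## 1 Introduction

**Table 1.** Regret for known systems and strongly convex costs. Here $\delta$ is the failure probability, and stochastic noise is assumed nondegenerate.

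| Reference | Disturbance | Regret |
|---|---|---|
| Agarwal et al. (2019b) | stochastic, bounded | $O((\log T)^7)$ pseudo-regret |
| Simchowitz (2020) | adversarial, bounded | $\mathrm{poly}(\log T)$ |
| Xu (2026) | adversarial, bounded | $O(\log T)$, by covering the gains |
| Ito and Tsuchiya (2024) | sub-Gaussian | $(\log T)^8\,\mathrm{poly}(1/\delta)$ |
| **Theorems 4 and 5** | each i.i.d. law with $p>2$ moments | $\Theta(V_T)$, see (1) |
| **Theorem 8** | sub-Gaussian | $O(\log(T/\delta))$ |
| **Theorem 8** | four moments | $O(\delta^{-1}\log T)$ |
| **Theorems 8 and 9** | $2<p<4$ moments | $\Theta(T^{4/p-1}\delta^{-4/p})$ for large $T$ |

We study the control of a linear system whose stage costs are disclosed only after each input is applied, and whose noise $\{w_t\}$ has no a priori bound. Performance is measured by the regret against the best state-feedback gain in hindsight (Cohen et al., 2018; Agarwal et al., 2019a). Under bounded noise, strong convexity of the costs lowers the regret from $\sqrt T$ to a power of $\log T$.

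Ito and Tsuchiya (2024) extended this fast rate to independent, nondegenerate, sub-Gaussian noise. They state that finitely many moments do not suffice for it. They also argue that a $\log(1/\delta)$ dependence on the confidence level is probably unattainable, even in the sub-Gaussian case. Their conclusion is that fast rates depend on the noise as well as on the curvature of the costs. The form of that dependence was left open.

With $p$ moments, the largest of $T$ disturbances can have energy $T^{2/p}$, and bounds for bounded noise are inflated by at least this factor. That overstates the damage, because the ordinary disturbances before an outlier have already pinned down the best gain. Informally, an outlier of energy $a$ that brings the total energy to $S$ moves this gain by $a/S$, and so costs $a^2/S$. Summing these contributions gives

$$
V_T:=\sum_{t<T}\frac{|w_t|^4}{S_{t+1}},\qquad S_t:=\sum_{s<t}|w_s|^2. \tag{1}
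$$

We prove that $V_T$ is the order of the optimal regret.

### 1.1 Contributions

1. **The optimal regret for each noise law.** One algorithm has regret $O(V_T)$ almost surely for every nondegenerate stationary ergodic noise with finite variance. Conversely, one adaptive adversary forces regret of order $V_T$ on every controller, for every i.i.d. zero-mean noise with more than two moments. The converse holds on every system whose benchmark class contains a neighborhood of the LQR gain.
2. **The price of confidence.** Sub-Gaussian noise costs an additive $\log(1/\delta)$. With $p$ moments the cost is polynomial in $1/\delta$. We find the exponent by a lower bound whose costs are fixed in advance.
3. **Unknown systems.** The regret is $O(T^{\max\{1/2,\,4/p-1\}})$ in probability, and $8/3$ is the moment threshold for the rate $\sqrt T$.

The upper bounds follow from one deterministic inequality, Proposition 7. It uses a policy class that contains every benchmark gain exactly, has dimension independent of $T$, and is nearly affine in its parameter.

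### 1.2 Related Work

The closest work is Ito and Tsuchiya (2024). Logarithmic rates for bounded noise are due to Agarwal et al. (2019b), Foster and Simchowitz (2020), Simchowitz et al. (2020) and Simchowitz (2020). Xu (2026) obtains a single logarithm for bounded noise with an algorithm that need not be efficient.

Without dynamics, Liu (2025) bounds the expected regret against a fixed comparator under heavy-tailed gradient noise. Gradients in our problem have $p/2$ moments, for which that bound reads $T^{2-p/2}$. This exceeds $T^{4/p-1}$ for $2<p<4$.

Several of our tools are borrowed. The policies extend the disturbance-action policies of Agarwal et al. (2019a), and their tail resembles the terminal controller of predictive control (Mayne et al., 2000). The update is an online Newton step (Hazan et al., 2007), preconditioned by regressors as in Simchowitz (2020). The adaptive adversary builds on the sign-choosing strategy of Abernethy et al. (2008). Quadratic sensitivity to model error was shown for bounded noise by Simchowitz et al. (2020) and Simchowitz (2020).

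*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For symmetric $P$ and $\Lambda$, put $|x|_P^2=x^\top Px$ and $\|M\|_\Lambda^2=\operatorname{tr}(M\Lambda M^\top)$, even if $\Lambda$ is indefinite. Derivatives are denoted by $D$. We set $w_t=0$ for $t<0$ and $0/0=0$. The positive constants $C,c$ depend only on the system and on the parameters $\kappa,\gamma,\alpha,G$ below. In probabilistic statements they may also depend on the noise parameters, and in Theorem 5 on $\mathcal K$.

## 2 Problem Formulation

The system is

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
$$

with $x_t\in\mathbb R^{n_{\rm x}}$ and $u_t\in\mathbb R^{n_{\rm u}}$. Except in Section 6, $A$ and $B$ are known. In round $t$ the controller observes $x_t$, chooses $u_t$, and then receives $c_t$ and pays $c_t(z_t)$, where $z_t=(x_t,u_t)$.

Fix $\kappa\ge1$ and $\gamma\in(0,1)$. The benchmark is any nonempty set $\mathcal K$ of gains satisfying

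$$
\|K\|\le\kappa,\qquad \|A_K^i\|\le\kappa^2(1-\gamma)^i\quad(i\ge0),\qquad A_K:=A-BK. \tag{2}
$$

The $(\kappa,\gamma)$-strongly stable gains used by Ito and Tsuchiya (2024) form such a set. Let $z_t^K=(x_t^K,-Kx_t^K)$ be the trajectory of $K$ under the same noise. The regret is

$$
\mathrm{Regret}_T:=\sum_{t<T}c_t(z_t)-\inf_{K\in\mathcal K}\sum_{t<T}c_t(z_t^K).
$$

**Assumption 1.** Each $c_t$ is differentiable and $\alpha$-strongly convex, and $|\nabla c_t(z)|\le G|z|$ for all $z$. ◇

This assumption is in force throughout. Our upper bounds hold simultaneously for all such cost sequences, including those chosen with knowledge of the whole noise path. We use two noise models.

**Assumption 2.** The noise is stationary and ergodic, with $\mathbb E|w_0|^2<\infty$. There is $\underline\sigma>0$ such that, for every $H$, the vector $\phi=(w_{H-1};\dots;w_0)$ satisfies $\mathbb E[\phi\phi^\top]\succeq\underline\sigma^2I$. ◇

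**Assumption 3.** The $w_t$ are independent with mean zero. For some $\underline\sigma,\sigma>0$ and $p>2$, they satisfy $\mathbb E[w_tw_t^\top]\succeq\underline\sigma^2I$ and $\mathbb E|w_t|^p\le\sigma^p$. ◇

Identically distributed noise satisfying Assumption 3 also satisfies Assumption 2.

## 3 Preliminaries

### 3.1 Disturbance-Action Policies with a Feedback Tail

A standard disturbance-action policy discards disturbances older than $H$ steps, so $H$ must grow with $T$. We instead let the first coefficient determine the response to all older disturbances.

Fix $\bar K\in\mathcal K$ and put $X_Z=A_{\bar K}+BZ$. Choose an integer $\nu\ge1$ such that $\bar\kappa(1-\gamma)^\nu\le1/2$, where $\bar\kappa^2=2(\nu+1)n_{\rm x}\kappa^4$. Let $\chi:\mathbb R\to[0,1]$ be a $C^2$ function equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define

$$
\Theta_i(Z):=\chi\Big(\bar\kappa^{-2}\sum_{j=0}^{\nu}(1-\gamma)^{-2j}\|X_Z^j\|_{\rm F}^2\Big)\,ZX_Z^i,
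\qquad \rho:=2^{-1/(4\nu)}.
$$

Note that $1-\gamma\le\rho^4$. For a memory length $H\ge1$, let $\phi_t=(w_{t-1};\dots;w_{t-H})$ and

$$
\mathcal M_H:=\{M=[M^{[0]},\dots,M^{[H-1]}]:\|M^{[i]}\|\le2\kappa^3(1-\gamma)^i\}.
$$

The policy with parameter $M$ plays

$$
u_t=-\bar Kx_t+v_t(M),\qquad v_t(M):=M\phi_t+\sum_{i\ge H}\Theta_i(M^{[0]})w_{t-1-i}. \tag{3}
$$

**Lemma 1.** (i) For each $K\in\mathcal K$ there is $M_K\in\mathcal M_H$ whose policy produces exactly the trajectory $\{z_t^K\}$.

(ii) On $\{\|Z\|\le2\kappa^3\}$, the map $\Theta_i$ and its first two derivatives are bounded by $C\rho^{2i}$. ◇

*Proof.* (i) Take $M_K^{[i]}=(\bar K-K)A_K^i$. For $Z=\bar K-K$ we have $X_Z=A_K$, and the argument of $\chi$ is at most $1/2$ by (2). Hence $v_t(M_K)=(\bar K-K)x_t^K$, and the claim follows by induction on $t$.

(ii) If the argument of $\chi$ exceeds $1$, then $\Theta_i$ vanishes near $Z$. Otherwise $\|X_Z^j\|\le\bar\kappa(1-\gamma)^j$ for $j\le\nu$. Thus $\|X_Z^\nu\|\le1/2$, and $\|X_Z^i\|\le2\bar\kappa\rho^{4i}$ for all $i$. The product rule bounds $\Theta_i$ and its two derivatives by $C(i+1)^2\rho^{4i}\le C\rho^{2i}$. ∎

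### 3.2 Local Energy

Put $\pi_i=\min\{1,\rho^{i-H}\}$ and $h=\sum_{i\ge0}\pi_i=H+(1-\rho)^{-1}$. Define

$$
e_t:=\sum_{i\ge0}\rho^i|w_{t-1-i}|^2,\qquad a_t:=\sum_{i\ge0}\pi_i|w_{t-1-i}|^2.
$$

Then $e_t\le a_t\le S_t$, $e_{t-l}\le\rho^{-l}e_t$, and $\sum_{s\le t}a_s\le hS_t$.

**Lemma 2.** For $0\le l\le t$,

$$
a_{t-l}+S_t-S_{t-l}\le\rho^{-l}a_t,\qquad
\frac{a_{t-l}}{S_{t-l}}\le\rho^{-l}\frac{a_t}{S_t}.
$$

Moreover, $\sum_{t<T}a_t^2/S_t\le h^2V_T$. ◇

*Proof.* On the left of the first inequality, $|w_{t-1-i}|^2$ has coefficient $1$ if $i<l$ and $\pi_{i-l}$ otherwise. Both are at most $\rho^{-l}\pi_i$. The second inequality follows by adding $S_t-S_{t-l}$ to the numerator and denominator of a fraction that is at most one. Finally, Cauchy–Schwarz gives $a_t^2/S_t\le h\sum_{i<t}\pi_i|w_{t-1-i}|^4/S_{t-i}$. Sum this over $t$. ∎

### 3.3 Surrogate Trajectory

The inputs $u_t=-\bar Kx_t+v_t$ generate

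$$
z_t=z_t^{\bar K}+\sum_{j=0}^t\Psi_jv_{t-j},\qquad
\Psi_0=\begin{bmatrix}0\\ I\end{bmatrix},\quad
\Psi_j=\begin{bmatrix}I\\-\bar K\end{bmatrix}A_{\bar K}^{j-1}B\quad(j\ge1), \tag{4}
$$

where $\|\Psi_j\|\le C\rho^{2j}$. Let $z_t(M)$ be (4) with $v_s=v_s(M)$ for all $s$. By Lemma 1, $z_t(M_K)=z_t^K$.

**Lemma 3.** On $\mathcal M_H$, with $C$ independent of $H$,

$$
|v_t(M)|\le C\sqrt{e_t},\qquad \|Dv_t(M)\|+\|Dz_t(M)\|\le C\sqrt{a_t},
$$

$$
\|D(v_t(M)-M\phi_t)\|+\|D^2z_t(M)\|\le C\rho^H\sqrt{a_t}.
$$

Any trajectory generated by (3) satisfies $|z_t|\le C\sqrt{e_t}$, even if $M$ and $H$ vary over time. ◇

*Proof.* Cauchy–Schwarz gives $\sum_i\rho^i|w_{t-1-i}|\le C\sqrt{e_t}$. By Lemma 1, the tail in (3) and its first two derivatives are therefore at most $C\rho^H\sqrt{e_t}$. Also $|M\phi_t|\le C\sqrt{e_t}$ and $|\phi_t|\le\sqrt{a_t}$. Insert these bounds into (4), using $e_{t-j}\le\rho^{-j}e_t$ and $a_{t-j}\le\rho^{-j}a_t$. ∎

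## 4 Regret Analysis for Stationary Noise

Put $\alpha_0=\alpha/(4\kappa^2)$ and $\lambda_H=\rho^{H/2}$. For each $H$, define

$$
\Gamma_t^H:=\sum_{s\le t}\phi_s\phi_s^\top,\qquad
\mu_t^H:=\frac{\lambda_{\min}(\Gamma_t^H)}{S_t},\qquad
\Lambda_t:=\alpha_0\Big(\Gamma_t^H-\frac{\lambda_H}{2h}\sum_{s\le t}a_s\,I\Big).
$$

The subtracted term pays for the nonlinearity of the tail. We call $H$ *excited* at time $t$ if $\mu_t^H\ge\lambda_H$. The constant $H_0$ below is specified in the proof of Proposition 7 and does not depend on the noise.

**Algorithm 1.** Start with some $H\ge H_0$ and $M_0=0$. In each round $t$:

1. *(Adaptive version only.)* Let $L_t$ be the smallest $L\ge H_0$ with $\mu_t^L\ge2\lambda_L$. If $L_t$ exists, and either $H>L_t$ or $H$ is not excited, set $H:=L_t$ and $M_t:=0$.
2. Play (3) with $M=M_t$. Observe $c_t$ and $x_{t+1}$, and recover $w_t$.
3. Set $g_t=\nabla c_t(z_t)$ and $\nabla_t=Dz_t(M_t)^\top g_t$.
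4. If $H$ is excited, set $M_{t+1}=\arg\min_{M\in\mathcal M_H}\{\langle\nabla_t,M\rangle+\frac12\|M-M_t\|_{\Lambda_t}^2\}$. Otherwise set $M_{t+1}=M_t$.

Only $L\le t$ can qualify in Step 1. Each round therefore takes polynomially many matrix operations and one convex program. The horizon is never used.

### 4.1 Main Result

**Theorem 4.** Under Assumption 2, the adaptive version of Algorithm 1 almost surely satisfies

$$
\mathrm{Regret}_T\le CV_T+Z\qquad\text{for all }T\text{ and all cost sequences}.
$$

Here $C$ is deterministic, and $Z$ is finite and depends only on the noise path. ◇

For the converse, let $K_*$ be the LQR gain for the cost $|x|^2+|u|^2$. It is an interior point of the set of strongly stable gains once $\kappa$ is large and $\gamma$ is small. An *adaptive adversary* chooses $c_t$ as a function of $z_0,\dots,z_t$. Against a deterministic controller, such a cost is determined by $w_0,\dots,w_{t-1}$.

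**Theorem 5.** Suppose that $K_*$ is an interior point of $\mathcal K$ and that $\alpha<G$. There is an adaptive adversary, using quadratic costs, with the following property. For every nonzero i.i.d. zero-mean noise with a moment of order $p>2$, and every possibly randomized controller, almost surely

$$
\mathrm{Regret}_T\ge cV_T-Ce_T-Z'\qquad\text{for all }T.
$$

Here $c,C$ are deterministic and $Z'$ is finite. ◇

The proof is in Appendix A. The term $e_T$ allows for a controller that acts myopically just before time $T$. Its expectation is bounded, while $V_T\to\infty$ by (5) below. Hence $\mathbb P(\mathrm{Regret}_T\ge cV_T/2)\to1$, and $\limsup_T\mathrm{Regret}_T/V_T\ge c$ almost surely.

**Corollary 6.** Assume the hypotheses of Theorem 5, and let the noise covariance be nonsingular.

(i) Some controller has regret $O(\log T)$ almost surely against every adaptive adversary if and only if $\mathbb E|w_0|^4<\infty$.

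(ii) If $\mathbb P(|w_0|>x)\asymp x^{-q}$ with $2<q<4$, the optimal order is $V_T=T^{4/q-1+o(1)}$ almost surely. ◇

*Proof.* Since $S_t/t\to\mathbb E|w_0|^2$, the law of large numbers and summation by parts give

$$
\frac{V_T}{\log T}\to\frac{\mathbb E|w_0|^4}{\mathbb E|w_0|^2}\in(0,\infty]\quad\text{almost surely}. \tag{5}
$$

With Theorems 4 and 5, this proves (i).

If $\mathbb E|w_0|^p<\infty$ with $2<p<4$, the Marcinkiewicz–Zygmund strong law gives $\sum_{t<T}|w_t|^4=o(T^{4/p})$. Hence $V_T=O(T^{4/p-1})$. In (ii) this applies to every $p\in(2,q)$. Conversely, $V_T\ge\max_{t<T}|w_t|^4/S_T$. For each $\eta>0$, Borel–Cantelli gives $\max_{t<T}|w_t|\ge T^{1/q-\eta}$ for all large $T$. ∎

For example, Student noise with five degrees of freedom has optimal regret $\Theta(\log T)$. With three degrees of freedom it is $T^{1/3+o(1)}$.

### 4.2 A Pathwise Regret Bound

**Proposition 7.** Let $H\ge H_0$, $\lambda\ge\lambda_H$ and $\tau\ge0$, and let the disturbances be arbitrary. Suppose that in every round $\tau<t<T$, Algorithm 1 uses memory length $H$ and $\mu_t^H\ge\lambda$. Then, for every $K\in\mathcal K$,

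$$
\sum_{t<T}\Big(\langle g_t,z_t-z_t^K\rangle-\frac\alpha2|z_t-z_t^K|^2\Big)
\le C\Big(HS_\tau+\frac{H^2}{\lambda}V_T\Big). \tag{6}
$$

By strong convexity, the right-hand side also bounds $\mathrm{Regret}_T$. ◇

*Proof.* Denote the summand by $R_t$. Lemma 3 gives $|g_t|\le C\sqrt{e_t}$ and $R_t\le Ce_t$. The rounds $t\le\tau$ therefore contribute at most $CS_\tau$. For $t>\tau$, put $\Delta_t=M_t-M_K$.

*Curvature.* We have $v_t(M_t)-v_t(M_K)=[\bar K\ \ I](z_t-z_t^K)$. By Lemma 3,

$$
\frac\alpha2|z_t-z_t^K|^2\ge\alpha_0|v_t(M_t)-v_t(M_K)|^2
\ge\frac{\alpha_0}2|\Delta_t\phi_t|^2-C\rho^{2H}a_t\|\Delta_t\|_{\rm F}^2.
$$

Taylor's theorem on $\mathcal M_H$ gives

$$
\langle g_t,z_t(M_t)-z_t^K\rangle\le\langle\nabla_t,\Delta_t\rangle+C\rho^Ha_t\|\Delta_t\|_{\rm F}^2.
$$

The two error terms total at most $C_1\rho^Ha_t\|\Delta_t\|_{\rm F}^2$. Choose $H_0$ so that $C_1\rho^H\le\alpha_0\lambda_H/(4h)$ for every $H\ge H_0$. This is possible because $h\rho^{H/2}\to0$. Then

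$$
R_t\le\langle\nabla_t,\Delta_t\rangle-\tfrac12\|\Delta_t\|^2_{\Lambda_t-\Lambda_{t-1}}+|g_t|\,|z_t-z_t(M_t)|. \tag{7}
$$

*The Newton step.* By hypothesis, $\Lambda_t\succeq\frac12\alpha_0\lambda S_tI\succ0$. Also $\|\nabla_t\|_{\rm F}\le Ca_t$. The update projects $M_t-\nabla_t\Lambda_t^{-1}$ onto $\mathcal M_H$ in the norm $\|\cdot\|_{\Lambda_t}$. Since projection is nonexpansive,

$$
\langle\nabla_t,\Delta_t\rangle\le\tfrac12\|\Delta_t\|_{\Lambda_t}^2-\tfrac12\|\Delta_{t+1}\|_{\Lambda_t}^2+\frac{Ca_t^2}{\lambda S_t},
\qquad \|M_{t+1}-M_t\|_{\rm F}\le\frac{Ca_t}{\lambda S_t}. \tag{8}
$$

The quadratic forms in (7) and (8) telescope, whether or not $\Lambda_t$ is increasing. Their sum is at most

$$
\tfrac12\|\Delta_{\tau+1}\|_{\Lambda_\tau}^2\le C\operatorname{tr}\Gamma_\tau^H\le CHS_\tau.
$$

*Memory.* Let $v_s$ be the correction actually played in round $s$. By (4),

$$
z_t-z_t(M_t)=\sum_{j=0}^t\Psi_j\big(v_{t-j}-v_{t-j}(M_t)\big).
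$$

If $t-j>\tau$, then (8) and Lemma 2 give $\|M_t-M_{t-j}\|_{\rm F}\le C\rho^{-j}a_t/(\lambda S_t)$. The map $v_{t-j}(\cdot)$ has Lipschitz constant $C\rho^{-j/2}\sqrt{a_t}$. After multiplication by $|g_t|$, these terms total at most

$$
C\sum_j\rho^{j/2}\frac{a_t^2}{\lambda S_t}\le\frac{Ca_t^2}{\lambda S_t}.
$$

Put $l=t-\tau$. For $j\ge l$, both corrections are at most $C\sqrt{S_\tau}$, so these terms contribute at most $C\rho^{2l}\sqrt{a_tS_\tau}$. If $a_t\le S_\tau$, this is at most $C\rho^{2l}S_\tau$. Otherwise Lemma 2 gives $S_t\le2\rho^{-l}a_t$, and the contribution is at most $Ca_t^2/S_t$.

Summing over $t$ bounds the left side of (6) by $CHS_\tau+C(1+\lambda^{-1})\sum_{\tau<t<T}a_t^2/S_t$. If this last sum is nonempty, then $\lambda\le\mu_t^H\le1$. Lemma 2 and $h\le CH$ finish the proof. ∎

### 4.3 Proof of Theorem 4

By the ergodic theorem, almost surely $\mu_t^H\to\mu^H\ge\underline\sigma^2/\mathbb E|w_0|^2$ for every $H$. Fix a deterministic $\bar H\ge H_0$ with $2\lambda_{\bar H}<\underline\sigma^2/\mathbb E|w_0|^2$. For all large $t$ we have $L_t\le\bar H$. The length in use after Step 1 is then at most $\bar H$ and is excited.

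For all large $t$, we also have $|\mu_t^H-\mu^H|\le\lambda_H/2$ for every $H\le\bar H$. A length adopted after this time satisfies $\mu^H\ge\frac32\lambda_H$, so it stays excited forever. Every later change must then decrease the length, and only finitely many changes occur.

Thus there is a finite $\tau$, determined by the noise path, after which one excited length $H\le\bar H$ is used. Apply Proposition 7 with $\lambda=\lambda_H\ge\lambda_{\bar H}$. ∎

## 5 Regret Analysis for a Finite Horizon

We now give bounds that are uniform over the noise class.

**Theorem 8.** Under Assumption 3, run Algorithm 1 with the smallest fixed $H\ge H_0$ such that $\lambda_H\le\underline\sigma^2/(32H\sigma^2)$. For $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\mathrm{Regret}_T\le C\times
\begin{cases}
T^{4/p-1}\delta^{-4/p},&2<p<4,\\
\delta^{-1}\log T,&p=4,\\
\log T+\delta^{-2/(p-2)},&p>4.
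\end{cases}
$$

If also $\mathbb E\exp(|w_t|^2/\sigma^2)\le2$ for all $t$, the bound is $C\log(T/\delta)$. ◇

The proof is in Appendix B. The last case covers the noise model of Ito and Tsuchiya (2024).

The polynomial terms are necessary even when the costs are fixed in advance. Consider the system and costs

$$
x^{(1)}_{t+1}=w_t^{(1)},\qquad x^{(2)}_{t+1}=x_t^{(1)}+u_t+w_t^{(2)},\qquad c_t(x,u)=|x|^2+q_tu^2, \tag{9}
$$

with $q_t\in[1/2,3/2]$. These costs also satisfy the assumptions of Ito and Tsuchiya (2024), which exclude the state-input cross terms used in Theorem 5. Let $\mathcal K$ contain the gains $[\theta\ \ 0]$ for $\theta\in[0.4,0.6]$.

**Theorem 9.** Let $p>2$ and $\delta\le1/64$. Let $n$ be an integer such that

$$
(32\delta)^{-2/(p-2)}\le n\le T-2,\qquad \mathcal R:=n^{4/p-1}(32\delta)^{-4/p}\ge10^4.
$$

There is an i.i.d. noise satisfying Assumption 3, with $\underline\sigma=1$ and $\sigma=2$, for which the following holds. For every possibly randomized controller, some deterministic cost sequence of the form (9) gives

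$$
\mathbb P(\mathrm{Regret}_T\ge\mathcal R/640)\ge2\delta.\qquad\diamondsuit
$$

The proof is in Appendix C. For $p<4$, the choice $n=T-2$ matches Theorem 8 in both $T$ and $\delta$. For $p\ge4$, the smallest admissible $n$ gives $\mathcal R\asymp\delta^{-2/(p-2)}$.

**Remark 1.** The covariance lower bound cannot be dropped. Without it, a variant of this construction forces regret of order $(T/\delta)^{2/p}$ for every $p>2$ (Appendix C). Thus the statement of Ito and Tsuchiya that finitely many moments are insufficient is correct without nondegeneracy. With it, four moments suffice. ◇

## 6 Regret Analysis for Unknown Systems

Suppose now that $A$ and $B$ are unknown. The controller is given $T$, one gain $\bar K\in\mathcal K$, a bound on $\|B\|$, and the parameters in (2) and in Assumptions 1 and 3.

**Theorem 10.** Let the noise be i.i.d. and satisfy Assumption 3. There is a controller for which $\mathrm{Regret}_T$ is bounded above by $O_{\mathbb P}(T^{\max\{1/2,\,4/p-1\}})$, uniformly over cost sequences. ◇

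The controller explores for $\lceil\sqrt T\rceil$ rounds and then runs Algorithm 1 on the least-squares model. The proof is in Appendix D.

The rate $\sqrt T$ is the optimal expected regret for unknown systems under Gaussian noise (Simchowitz and Foster, 2020). Theorem 10 attains this rate in probability for $p\ge8/3$. By Corollary 6, it is unattainable for tail indices $2<q<8/3$, even when the system is known.

## 7 Conclusion

For strongly convex costs and nondegenerate i.i.d. noise with more than two moments, the noise enters the optimal regret through $V_T$. Four moments separate logarithmic from superlogarithmic regret, and $8/3$ moments are the threshold for $\sqrt T$.

Three questions remain open here. One is the optimal rate for a fixed law with singular covariance. Another is the joint dependence on $T$ and $\delta$ at $p=4$. The third is a law-by-law lower bound for costs fixed in advance, since Theorem 9 concerns the worst law in a moment class.

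## Appendix A Proof of Theorem 5

Let $\mathcal F_t$ be generated by $w_0,\dots,w_{t-1}$ and the controller's random seed. Here $O(1)$ denotes a quantity that is almost surely bounded in $T$. We use the following consequence of the martingale strong law (Williams, 1991, §§12.13–12.14), applied after localization.

**(M)** If $Y_t$ is $\mathcal F_{t+1}$-measurable, with conditional mean zero and finite conditional variance $\sigma_t^2$, then $|\sum_{t<T}Y_t|\le\eta\sum_{t<T}\sigma_t^2+O(1)$ for each $\eta>0$.

Fix $\theta\in(2/p,1)$. Since $\sup_t\mathbb Ee_t^{p/2}<\infty$, Borel–Cantelli and the law of large numbers give, almost surely,

$$
e_t\le t^\theta,\qquad\sum_{s\le t}e_s\le Ct\qquad\text{for all large }t. \tag{10}
$$

### A.1 The costs

By rescaling the costs, we may assume $\alpha<2<G$. Let $P$ solve the Riccati equation for $|x|^2+|u|^2$, and put $R=I+B^\top PB$. Then

$$
|x|^2+|u|^2=|u+K_*x|_R^2+|x|_P^2-|Ax+Bu|_P^2.
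$$

The adversary chooses matrices $K_t,E_t$ and plays

$$
c_t(x,u)=\ell_t(x,u)+|x|_P^2-|Ax+Bu|_P^2,\qquad
\ell_t(x,u)=|u+K_tx|_R^2+\langle u+K_tx,E_tx\rangle.
$$

Choose $r>0$ so small that $\mathcal B=\{K:\|K-K_*\|_{\rm F}\le r\}$ lies in $\mathcal K$, and that $\alpha I\preceq\nabla^2c_t\preceq GI$ whenever $K_t\in\mathcal B$ and $\|E_t\|\le r$. Assumption 1 then holds.

Along any trajectory, with $y_t=Ax_t+Bu_t$,

$$
\sum_{t<T}c_t(z_t)=\sum_{t<T}\big(\ell_t(z_t)+2w_t^\top Py_t+|w_t|_P^2\big)-|x_T|_P^2.
$$

Define

$$
\hat x_t=x_t^{K_t},\qquad\psi_t=y_t-A_{K_t}\hat x_t,\qquad f_t(K)=\ell_t(z_t^K)+2w_t^\top PA_Kx_t^K.
$$

Since $\ell_t(z_t^{K_t})=0$, comparison with the gain $K_T$ gives

$$
\mathrm{Regret}_T\ge
\underbrace{\sum_{t<T}\big(\ell_t(z_t)+2w_t^\top P\psi_t\big)-|x_T|_P^2}_{=:D_1}
+\underbrace{\sum_{t<T}\big(f_t(K_t)-f_t(K_T)\big)}_{=:D_2}. \tag{11}
$$

By (2), the map $K\mapsto x_t^K$ and its first two derivatives are at most $C\sqrt{e_t}$ on $\mathcal B$. Hence $\|\nabla^2f_t\|\le C_2e_{t+1}$ there, for a constant $C_2$ that does not depend on the noise. Also

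$$
\nabla f_t(K_t)=b_t+\xi_t,\qquad b_t=-E_t\hat x_t\hat x_t^\top.
$$

Here $\xi_t$ is the gradient of the second term of $f_t$. It is linear in $w_t$, and $\|\xi_t\|_{\rm F}\le C|w_t|\sqrt{e_t}$.

### A.2 The adversary

Let $t_k=2^k-1$, and let epoch $k\ge0$ consist of the rounds $t_k\le t<t_{k+1}$. For $t$ in epoch $k$, put

$$
r_k=\frac{r}{4(k+1)^2},\qquad\beta_t=2^{k+1}+C_2\sum_{s\le t}e_{s+1}.
$$

By (10), $t+1\le\beta_t\le C(t+1)$ for large $t$. Start from $K_0=K_*$, and call round $t$ *live* if $\|K_t-K_{t_k}\|_{\rm F}<r_k$.

- In a round that is not live, set $E_t=0$ and $K_{t+1}=K_t$.
- In a live round, set $E_t=\pm r\,\mathbf e\,\hat x_t^\top/|\hat x_t|$, where $\mathbf e$ is a fixed unit vector. Choose the sign so that $\langle u_t+K_tx_t,E_tx_t\rangle\ge0$.
- After a live round, set $K_{t+1}=K_t-(b_t+\xi_t)/\beta_t$. If this step is longer than $r_k$, *skip* it and keep $K_{t+1}=K_t$.

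The gain moves by less than $2r_k$ in epoch $k$, and $\sum_k2r_k<r$. It therefore stays in $\mathcal B$. The matrices $K_t,E_t$ are functions of $z_0,\dots,z_t$, so $\mathbb E[\xi_t\mid\mathcal F_t]=0$. In live rounds, $\|b_t\|_{\rm F}=r|\hat x_t|^2$.

Since $\mathbb E\|\xi_t\|_{\rm F}^2\le C$, Doob's inequality shows that some partial sum of the $\xi_t$ in epoch $k$ exceeds $2^{2k/3}$ with probability at most $C2^{-k/3}$. By Borel–Cantelli, for all large $k$,

$$
\Big\|\sum_{t\in I}\xi_t\Big\|_{\rm F}\le2^{2k/3+1}\quad\text{for every interval }I\text{ in epoch }k. \tag{12}
$$

Together with (10), this shows that only finitely many steps are skipped.

Fix $T$ and define

$$
U=\sum_{t<T}\beta_t\|K_{t+1}-K_t\|_{\rm F}^2,\qquad
W=\sum_{k:\,t_k<T}2^k\|K_{t_k}-K_T\|_{\rm F}^2.
$$

Call epoch $k$ *saturated* if it contains a round $t<T$ that is not live. In all such rounds the gain equals $K'_k:=K_{\min\{t_{k+1},T\}}$, and $\|K'_k-K_{t_k}\|_{\rm F}\ge r_k$. The sum of $2^{k+1}\|K'_k-K_T\|_{\rm F}^2$ over these epochs is at most $W$. The triangle inequality therefore gives

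$$
\sum_{k\text{ saturated}}2^kr_k^2\le3W. \tag{13}
$$

### A.3 Bounding $D_1$

Put $d_t=u_t+K_tx_t$, $\tilde x_t=x_t-\hat x_t$ and $\zeta_t=x_{t+1}^{K_t}-\hat x_{t+1}$. Then

$$
\tilde x_{t+1}=\psi_t+\zeta_t,\qquad|\zeta_t|^2\le Ce_{t+1}\|K_{t+1}-K_t\|_{\rm F}^2. \tag{14}
$$

The choice of sign gives $\ell_t(z_t)\ge|d_t|_R^2$. Evaluate the cost with parameters $(K_t,0)$ at $z_t-z_t^{K_t}$. Because $\psi_t=[A\ \ B](z_t-z_t^{K_t})$, there is $c_0>0$ with

$$
|d_t|_R^2+|\tilde x_t|_P^2-|\psi_t|_P^2\ge\frac\alpha2|z_t-z_t^{K_t}|^2\ge3c_0|\psi_t|_P^2.
$$

By (14) and Young's inequality,

$$
|d_t|_R^2\ge c_0|\psi_t|_P^2+(1+c_0)|\tilde x_{t+1}|_P^2-|\tilde x_t|_P^2-C|\zeta_t|^2.
$$

Sum over $t$, and use $\tilde x_0=0$ and $|x_T|_P^2\le(1+c_0)|\tilde x_T|_P^2+Ce_T$. This yields

$$
D_1\ge\sum_{t<T}\big(c_0|\psi_t|_P^2+2w_t^\top P\psi_t\big)-C\sum_{t<T}|\zeta_t|^2-Ce_T.
$$

The first sum is bounded below by (M). Since $e_{t+1}/\beta_t\to0$, (14) now gives

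$$
D_1\ge-U/4-Ce_T-O(1). \tag{15}
$$

### A.4 Bounding $D_2$

Let $o_t=b_t+\xi_t-\beta_t(K_t-K_{t+1})$ be the part of the gradient omitted from the update. Taylor's theorem gives

$$
\begin{aligned}
f_t(K_t)-f_t(K_T)\ge{}&\frac{\beta_t}2\Big(\|K_t-K_T\|_{\rm F}^2-\|K_{t+1}-K_T\|_{\rm F}^2+\|K_{t+1}-K_t\|_{\rm F}^2\Big)\\
&-\frac{C_2e_{t+1}}2\|K_t-K_T\|_{\rm F}^2+\langle o_t,K_t-K_T\rangle.
\end{aligned}
$$

With $\beta_{-1}=0$, the increment $\beta_t-\beta_{t-1}$ equals $C_2e_{t+1}$, plus at least $2^k$ when $t=t_k$. Summation gives

$$
D_2\ge\frac U2+\frac W2+\sum_{t<T}\langle o_t,K_t-K_T\rangle.
$$

The skipped steps contribute $O(1)$ to the last sum, and the other live rounds contribute nothing. In rounds that are not live, $o_t=\xi_t$. These rounds form an interval in each saturated epoch. By (12), for large $k$ their contribution has absolute value at most

$$
2^{2k/3+1}\|K'_k-K_T\|_{\rm F}\le\tfrac18\,2^{k+1}\|K'_k-K_T\|_{\rm F}^2+2^{k/3+2}.
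$$

For large $k$ we have $2^{k/3+2}\le2^kr_k^2/24$. By (13), the total is at most $W/4+O(1)$. Combining this with (11) and (15),

$$
\mathrm{Regret}_T\ge(U+W)/4-Ce_T-O(1). \tag{16}
$$

### A.5 Comparing $U+W$ with $V_T$

Only finitely many steps are skipped, and $b_t=0$ outside live rounds. Hence

$$
U\ge c\sum_{t<T}\frac{\|b_t\|_{\rm F}^2+2\langle b_t,\xi_t\rangle}{t+1}-O(1).
$$

The cross term has conditional variance at most $C\|b_t\|_{\rm F}^2e_t/(t+1)^2$. For large $t$ this is at most $C\|b_t\|_{\rm F}^2/(t+1)$. By (M),

$$
U\ge c\sum_{t<T,\ t\text{ live}}\frac{|\hat x_t|^4}{t+1}-O(1).
$$

By (10) and $|\hat x_t|^2\le Ce_t$, the sum of $|\hat x_t|^4/(t+1)$ over all of epoch $k$ is at most $C2^{\theta k}\le2^kr_k^2$ for large $k$. Thus (13) covers the remaining rounds, and

$$
\sum_{t<T}\frac{|\hat x_t|^4}{t+1}\le C(U+W)+O(1).
$$

Finally, $w_t=\hat x_{t+1}+\zeta_t-A_{K_t}\hat x_t$. By (10) and (14), $|\zeta_t|^4/(t+1)\le C\beta_t\|K_{t+1}-K_t\|_{\rm F}^2$ for large $t$. Therefore

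$$
\sum_{t<T-1}\frac{|w_t|^4}{t+1}\le C(U+W)+O(1).
$$

We have $S_{t+1}\ge c(t+1)$ for large $t$, and the last summand of $V_T$ is at most $e_T$. Hence $V_T\le C(U+W)+e_T+O(1)$. Substituting into (16) proves the theorem. ∎

## Appendix B Proof of Theorem 8

We use two standard inequalities.

**(FN)** For independent centered $X_i$, $r\ge1$ and $x>0$,

$$
\mathbb P\Big(\sum_iX_i\ge x\Big)\le C_rx^{-r}\sum_i\mathbb E|X_i|^r+\mathbf 1_{r>2}\exp\Big(-\frac{c_rx^2}{\sum_i\mathbb EX_i^2}\Big).
$$

For $r\le2$ this follows from von Bahr and Esseen (1965). For $r>2$ it is the Fuk–Nagaev inequality (Nagaev, 1979).

**(MC)** Let $X_j$ be independent $d\times d$ matrices with $0\preceq X_j\preceq LI$ and $\sum_j\mathbb EX_j\succeq\mu I$. Then $\mathbb P(\lambda_{\min}(\sum_jX_j)\le\mu/2)\le d\exp(-\mu/(8L))$ (Tropp, 2012).

For $m\ge H$, let $\mathcal E_m$ be the event that

$$
\Gamma_t^H\succeq\frac{\underline\sigma^2t}{8H}I\quad\text{and}\quad S_t\le4\sigma^2t\qquad\text{for all }t\ge m.
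$$

The vectors $\phi_H,\phi_{2H},\dots$ are independent, with second-moment matrices at least $\underline\sigma^2I$. Their $p$th moments are bounded, so there is a constant $L$ with

$$
\mathbb E\big[\phi_{jH}\phi_{jH}^\top\mathbf 1_{|\phi_{jH}|^2\le L}\big]\succeq\underline\sigma^2I/2.
$$

At least $t/(2H)$ of these vectors appear in $\Gamma_t^H$. By (MC) and a union bound, the first condition fails with probability at most $C\exp(-cm)$.

The second condition holds if $S_t\le2\sigma^2t$ at the times $t=2^jm$, $j\ge0$. By (FN) with $r=p/2$, each of these inequalities fails with probability at most $Ct^{1-p/2}$. Hence $\mathbb P(\mathcal E_m^c)\le Cm^{1-p/2}$.

On $\mathcal E_m$, all $t\ge m$ satisfy $\mu_t^H\ge\lambda_H$ and $S_t\ge\operatorname{tr}\Gamma_t^H/H\ge ct$. Also, each summand of $V_T$ is at most $|w_t|^2$. Proposition 7 with $\tau=\min\{m,T\}$ gives

$$
\mathrm{Regret}_T\le C\big(S_{\min\{m,T\}}+Y\big),\qquad Y:=\sum_{m\le t<T}\frac{|w_t|^4}t,\qquad S_m\le4\sigma^2m. \tag{17}
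$$

In the first three cases, take $m=\lceil C'\delta^{-2/(p-2)}\rceil$ with $C'$ large. Then $\mathcal E_m$, and each bound invoked below, fails with probability at most $\delta/3$.

*Case $p>4$.* We have $\mathbb EY\le C\log T$. By (FN) with $r=p/4$,

$$
\mathbb P(Y\ge\mathbb EY+m)\le Cm^{1-2r}+\exp(-cm^3)\le Cm^{1-p/2}.
$$

Thus (17) is at most $C(\log T+m)$.

*Case $p=4$.* Markov's inequality gives $Y\le C\delta^{-1}\log T$, and $m\le C/\delta$.

*Case $p<4$.* We have $\mathbb EY^{p/4}\le\sum_{1\le t<T}\sigma^pt^{-p/4}\le CT^{1-p/4}$. Markov's inequality gives $Y\le CT^{4/p-1}\delta^{-4/p}$.

If $m\le T$, then $m\le Cm^{4/p-1}\delta^{-4/p}$ obeys the same bound. If $m>T$, put $J=(T/\delta)^{2/p}$, so that $T\le CJ$. Then (FN) gives $S_T\le\sigma^2T+CJ\le CJ^2/T$, which is again the claimed bound.

*Sub-Gaussian case.* Now $\mathbb P(S_t>2\sigma^2t)\le2^t\exp(-2t)$, so we may take $m=\lceil C'\log(2/\delta)\rceil$. On $\mathcal E_m$, we have $|w_t|^2\le8\sigma^2t$ for $t\ge m$. Put

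$$
Y_t=\frac{|w_t|^4}{16\sigma^4t}\mathbf 1_{|w_t|^2\le8\sigma^2t}\le\frac{|w_t|^2}{2\sigma^2}.
$$

Then $\mathbb E\exp(Y_t)\le1+\mathbb E[Y_t\exp(Y_t)]\le1+C/t$. By independence and Markov's inequality, $\sum_{m\le t<T}Y_t\le C\log T+\log(3/\delta)$ with probability at least $1-\delta/3$. On $\mathcal E_m$, this sum equals $Y/(16\sigma^4)$. Now apply (17). ∎

## Appendix C Proof of Theorem 9

Put $J=(n/(32\delta))^{2/p}$. The hypotheses give $J\le n$ and $J^2/n=\mathcal R\ge10^4$.

Let $\omega_t=w_t^{(2)}$ be a uniform sign. Independently, let $w_t^{(1)}$ be a uniform sign multiplied by $\sqrt J$ with probability $J^{-p/2}=32\delta/n$, and by $1$ otherwise. The covariance is at least $I$, and $\mathbb E|w_t|^p\le2^{p/2+1}\le2^p$.

Draw independent uniform signs $\varepsilon_0,\dots,\varepsilon_n,\varepsilon'$. Put $\Delta=J/(40n)$ and $\theta=\frac12+\varepsilon'\Delta$. Set $q_t=1+\varepsilon_t/2$ for $t\le n$, and $q_t=1/\theta-1$ afterwards. It suffices to prove the probability bound on average over these signs.

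Write $s_t=x_t^{(1)}$, which does not depend on the inputs. The total cost is

$$
\sum_{t<T}s_t^2+\sum_{t\le T-2}\big[(s_t+u_t+\omega_t)^2+q_tu_t^2\big]+q_{T-1}u_{T-1}^2.
$$

Write $u_t=-s_t/2+d_t$ for $t\le n$, and $u_t=-\theta s_t+d_t$ for $t>n$. The bracket exceeds its value at $d_t=0$ by

$$
\begin{cases}
(2+\varepsilon_t/2)d_t^2+d_t(2\omega_t-\varepsilon_ts_t/2),&t\le n,\\
(1+q_t)d_t^2+2d_t\omega_t,&t>n.
\end{cases} \tag{18}
$$

Condition on the sequence $\{s_t\}$. Suppose that exactly one $t_*\in\{1,\dots,n\}$ has $s_{t_*}^2=J$, and that $s_{T-1}^2=1$. This event has probability $32\delta(1-32\delta/n)^n\ge16\delta$.

*The controller.* For $t\ne t_*$, (18) is at least $d_t^2+d_t\eta_t$, where $\eta_t$ is conditionally centered and $|\eta_t|\le5/2$. By Hoeffding's lemma, $\exp(-\frac14\sum_{t\ne t_*}(d_t^2+d_t\eta_t))$ has expectation at most one. These rounds therefore total at least $-12$, except with probability $\exp(-3)<1/16$.

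With probability at least $1/2$, we have $\varepsilon_{t_*}d_{t_*}s_{t_*}\le0$. In that case round $t_*$ contributes at least $-1$.

*The comparator.* For the gain $[\theta\ \ 0]$, we have $d_t=-\varepsilon'\Delta s_t$ for $t\le n$ and $d_t=0$ afterwards. Its last input costs less than $1$. Since $\sum_{t\le n}s_t^2\le2n$, its total in (18) is at most

$$
5n\Delta^2+\varepsilon'\Delta Y,\qquad Y=\sum_{t\le n}\big(\varepsilon_ts_t^2/2-2\omega_ts_t\big).
$$

The variable $Y-\varepsilon_{t_*}J/2$ has mean zero and variance at most $9n$. By Chebyshev's inequality, $|Y|\ge J/4$ except with probability $144n/J^2<1/16$. The sign $\varepsilon'$ is independent of the rounds $t\le n$. Given those rounds, $\varepsilon'Y=-|Y|$ with probability at least $1/2$.

All these events hold together with conditional probability at least $\frac14-\frac1{16}-\frac1{16}=\frac18$. On their intersection,

$$
\mathrm{Regret}_T\ge\frac{\Delta J}4-5n\Delta^2-14=\frac{\mathcal R}{320}-14\ge\frac{\mathcal R}{640}.
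$$

The unconditional probability is at least $2\delta$. ∎

For Remark 1, replace the ordinary magnitude $1$ of $w_t^{(1)}$ by $0$. Take $n=T-2$ and $\Delta=1/40$, and assume $J\ge64$. On the corresponding event, $|Y|\ge J/2-2\sqrt J\ge J/4$, and the comparator's total is at most $\frac52J\Delta^2+\varepsilon'\Delta Y$. The same argument gives regret at least $J/320-14$ with probability at least $2\delta$.

## Appendix D Proof of Theorem 10

**Sensitivity to model error.** Run Algorithm 1 with a fixed $H$ on a model $(\hat A,\hat B)$, using the parameters $(\kappa,\gamma/2,\alpha/4)$. Here $\rho$ and $H_0$ refer to these parameters, and constants may depend on $H$. Put $E=[A-\hat A\ \ B-\hat B]$ and $\epsilon=\|E\|$.

Suppose that the true noise satisfies $\mu_t^H\ge8\lambda_H$ for $t>\tau$. We claim that, if $\epsilon$ is below a constant,

$$
\mathrm{Regret}_T\le C(S_\tau+V_T+\epsilon^2S_T). \tag{19}
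$$

Expanding the power shows that $\|(\hat A-\hat BK)^i\|\le\kappa^2(1-\gamma+2\kappa^3\epsilon)^i$ for $K\in\mathcal K$. For small $\epsilon$, the model therefore satisfies (2) with $\gamma/2$.

The actual trajectory is exactly the model's trajectory under the disturbances $\hat w_t=w_t+Ez_t$, which are those the algorithm recovers. Use hats for quantities built from $\hat w$. Lemma 3 gives

$$
\hat e_{t+1}\le2|w_t|^2+(\rho+C\epsilon^2)\hat e_t.
$$

For small $\epsilon$, it follows that $|\hat w_t|^2\le\hat e_{t+1}\le2\sum_{i\ge0}(\frac{1+\rho}2)^i|w_{t-i}|^2$. In turn, $\sum_{s<t}|\hat w_s-w_s|^2\le C\epsilon^2S_t$. Consequently,

$$
\tfrac12S_t\le\hat S_t\le2S_t,\qquad
\hat\Gamma_t^H\succeq\tfrac12\Gamma_t^H-C\epsilon^2S_tI,\qquad
\hat V_T\le CV_T.
$$

The last bound follows by Cauchy–Schwarz, as in Lemma 2. The first two give $\hat\mu_t^H\ge\lambda_H$ for $t>\tau$, so Proposition 7 applies to the model.

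Let $\hat z^K$ be the model's trajectory under $K$ and $\hat w$. The true trajectory $z^K$ is the model's trajectory under $K$ and the disturbances $w_t+Ez_t^K$. Use $\ell^2$ norms over $t<T$, and put $d=\|z-z^K\|_2$. Stability gives $\|\hat z^K-z^K\|_2\le C\epsilon d$, so $\|z-\hat z^K\|_2^2\le2d^2$ for small $\epsilon$. By strong convexity, the regret against $K$ is at most

$$
\Big[\langle g,z-\hat z^K\rangle-\frac\alpha8\|z-\hat z^K\|_2^2\Big]+C\epsilon\|g\|_2\,d-\frac\alpha4d^2.
$$

By (6), the bracket is at most $C(S_\tau+V_T)$. The remaining terms are at most $C\epsilon^2\|g\|_2^2\le C\epsilon^2S_T$. This proves (19).

**Exploration.** For $t<n:=\lceil\sqrt T\rceil$, play $u_t=-\bar Kx_t+\eta_t$, where the $\eta_t$ are independent and uniform on $\{\pm1\}^{n_{\rm u}}$. These rounds contribute $O_{\mathbb P}(n)$ to the regret.

The least-squares estimate of $[A\ \ B]$ has error $(\sum_{t<n}w_tz_t^\top)(\sum_{t<n}z_tz_t^\top)^{-1}$. The first factor is a martingale with second moment $O(n)$. By the ergodic theorem, $n^{-1}\sum_{t<n}z_tz_t^\top$ converges to a positive definite matrix. Hence $\epsilon^2=O_{\mathbb P}(1/n)$.

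**Control.** Choose $H\ge H_0$ with $16\lambda_H\le\underline\sigma^2/\sigma^2$. Start Algorithm 1 at time $n$, treating $x_n$ as its first disturbance. Starting the comparators from $x_n$ instead of $x_n^K$ changes their costs by $O_{\mathbb P}(1)$, uniformly in $K$, by (2) and Assumption 1.

The new noise sequence consists of $x_n=O_{\mathbb P}(1)$ followed by i.i.d. terms. For this sequence, the ergodic theorem gives $S_\tau=O_{\mathbb P}(1)$ and $S_T=O_{\mathbb P}(T)$. The proof of Corollary 6 gives $V_T=O_{\mathbb P}(\log T+T^{4/p-1})$. Substitution into (19) completes the proof. ∎
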